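# O-MINIMALITY OF THE DISTANCE AND THE KURDYKA–ŁOJASIEWICZ INEQUALITY ON ALMOST EVERY CLOSED RIEMANNIAN MANIFOLD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that for almost every $C^\infty$ Riemannian metric on a closed manifold of dimension $n\ge2$, in the sense of prevalence, the distance function is definable in a polynomially bounded o-minimal structure. For such a metric, every locally Lipschitz objective built from distances by semialgebraic operations satisfies the Kurdyka–Łojasiewicz inequality, for all positions of the data. Consequently the proximal point method converges to a single critical point, and so does subgradient-oriented descent if the objective is semiconcave. Exceptional metrics exist: on $S^n$, $n\ge3$, there are metrics arbitrarily close to the round one for which the center of mass iteration for two points can fail to converge.

*Key words and phrases.* Riemannian manifolds, distance function, o-minimal structures, quasianalytic classes, descent methods.

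*AMS Subject Classifications:* 49J52, 65K05, 53C22, 03C64.

## 1. Introduction

The subject of this paper is the minimization of functions built from the distance $d$ of a Riemannian manifold. Given data points $y_1,\dots,y_N$, typical examples are

$$\sum_j d(x,y_j)^2,\qquad \sum_j\min_{i\le q} d(x_i,y_j)^2,\qquad \sum_j d(x,y_j),\qquad \max_j d(x,y_j). \tag{1.1}$$

They define the center of mass, the $q$-means, the median and the minimax center. Such functions are a basic source of nonsmoothness in Riemannian optimization, because even $d^2$ is nonsmooth at the cut locus.

Descent methods usually produce sequences whose accumulation points are critical. The standard tool for proving convergence of the whole sequence is the Kurdyka–Łojasiewicz inequality; see [1, 3]. It holds for functions definable in an o-minimal structure [6, 16]. Noll [21] used it to study nonsmooth subgradient-oriented methods. Hosseini [13] carried this analysis to Riemannian manifolds, and Bento, da Cruz Neto and Oliveira [4] treated inexact and proximal methods there. To verify the inequality, [13, Theorem 3.5] assumes that the manifold is analytic and that the objective belongs to an analytic-geometric category. This covers (1.1) for analytic metrics, whose distance is subanalytic by a theorem of Tamm [24].

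What remains of this theory when the metric is only smooth? The convergence results that we know for the center of mass in this setting restrict the spread of the data, or assume convexity or isolation properties; see [2, 19]. The geometry itself can be wild. Gluck and Singer [11] constructed cut loci that cannot be triangulated, which is impossible for analytic metrics on closed manifolds [7]. For generic smooth metrics, singularity theory describes the cut locus of a fixed point [8, 25], but it does not provide an o-minimal structure.

Grigoriev [12] and, for one variable and by another method, Le Gal [17] showed that a restricted smooth function which is generic in the sense of Baire is definable in an o-minimal structure. These results do not apply to the distance. It is obtained from the metric by solving differential equations, which is not a definable operation. Nor is it a generic function on $M\times M$, since it satisfies the eikonal equation and is additive along segments.

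In this paper, we prove that the distance of almost every smooth metric on a closed manifold of dimension at least two is definable in a polynomially bounded o-minimal structure (Theorem 3.10). The exceptional set has infinite codimension: a random perturbation almost surely moves every member of a given finite-parameter family out of it. We deduce the Kurdyka–Łojasiewicz inequality for objectives such as (1.1), with an exponent independent of the positions of the data (Theorem 4.1), and a local version on complete manifolds. We then obtain convergence of descent methods and show by an example that "almost every" cannot be replaced by "every" (Section 5).

The proof shows that the eikonal equation and additivity account for all but finitely many of the algebraic relations among the Taylor coefficients of the distance at finitely many points. The idea of deducing o-minimality from transcendence of Taylor coefficients, through the theorem of Rolin, Speissegger and Wilkie [22], is due to Le Gal and Rolin [17, 18]. Our perturbation lemma is a relative of the theorem of Klingenberg and Takens [15] on jets of Poincaré maps. Here it has to hold along all short geodesics of one metric simultaneously.

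## 2. Preliminaries

Smooth means $C^\infty$. Unless stated otherwise, $M$ is a compact connected smooth manifold without boundary, of dimension $n\ge 2$. By the Nash–Tognoli theorem [5, Chapter 14], we regard $M$ as a nonsingular real algebraic subset of a Euclidean space. We fix a finite atlas of coordinate projections restricted to semialgebraic open sets.

For a metric $g$, we denote the distance by $d$ and the injectivity radius by $\operatorname{inj}(g)$. The latter is continuous in $g$ [10]. If $d(x,y)<\operatorname{inj}(g)$, then $[x,y]$ denotes the unique minimizing segment, and $d^2$ is smooth near $(x,y)$. The Clarke subdifferential of a locally Lipschitz function $f$ is denoted by $\partial f$, and $x$ is critical if $0\in\partial f(x)$. A retraction is a smooth map $R:TM\to M$ with $R_x(0)=x$ and $DR_x(0)=\mathrm{id}$; see [13, Section 2].

**Definition 2.1** (The Kurdyka–Łojasiewicz inequality). *A locally Lipschitz function $f$ satisfies the Kurdyka–Łojasiewicz inequality at $\bar x$ if there is a continuous concave function $\kappa$ on some $[0,\eta)$, with $\kappa(0)=0$ and a positive continuous derivative on $(0,\eta)$, such that*

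$$\kappa'(f(x)-f(\bar x))\operatorname{dist}(0,\partial f(x))\ge1 \tag{2.1}$$

*for all $x$ near $\bar x$ with $0<f(x)-f(\bar x)<\eta$.*

We refer to [9] for o-minimal structures on the real field. Such a structure is *polynomially bounded* if every definable function of one variable is bounded near $+\infty$ by a power of the variable. We use the following known results.

**Theorem 2.2.** *(a)* [6, Theorem 14] *A locally Lipschitz function on an open subset of $\mathbb R^n$ which is definable in an o-minimal structure satisfies (2.1) at every point, with a definable $\kappa$.*

*(b)* [20, Proposition 5.2] *Let $\mu:Z\times(0,1)\to\mathbb R$ be definable in a polynomially bounded o-minimal structure, and let each $\mu(a,\cdot)$ be nonzero near $0$. There is a finite set of exponents such that, for each $a$, we have $\mu(a,t)\sim ct^\alpha$ as $t\downarrow0$, with $c\neq0$ and $\alpha$ in this set.*

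Let $\mathcal G$ be a family of smooth function germs at the origins of the spaces $\mathbb R^k$. A smooth function on an open set is a *$\mathcal G$-function* if its germ at every point, translated to the origin, belongs to $\mathcal G$.

**Theorem 2.3** ([22, Theorems 5.2 and 5.4]). *Assume that:*

- *$\mathcal G$ contains the polynomials and is closed under sums, products, partial derivatives, composition, implicit functions, and the quotients $(F-F|_{z_i=0})/z_i$;*
- *every germ in $\mathcal G$ is the germ of a $\mathcal G$-function;*
- *a germ in $\mathcal G$ with zero Taylor series is zero.*

*Then the restrictions of $\mathcal G$-functions to compact boxes are all definable in one polynomially bounded o-minimal structure.*

These hypotheses give conditions (C1)–(C7) of [22, Section 3] for the algebras of such restrictions.

We allow a smooth cost map to accompany the metric. Fix $l\ge0$, and let $E$ be the Fréchet space of pairs $p=(g,h)$, where $g$ is a smooth symmetric $2$-tensor on $M$ and $h\in C^\infty(M,\mathbb R^l)$. Let $\mathcal P\subset E$ be the open set where $g$ is positive definite. For $l=0$, this is the space of Riemannian metrics.

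**Definition 2.4** (Tame pair). *A pair $(g,h)\in\mathcal P$ is tame if $d:M\times M\to\mathbb R$ and $h$ are definable in one polynomially bounded o-minimal structure. For $l=0$ we speak of a tame metric.*

In this case $g$ is definable too, being the Hessian of $\frac12d(x,\cdot)^2$ at $x$.

**Definition 2.5** (Admissible perturbation). *An admissible perturbation is a random series $\xi=\sum_i\xi_ie_i$ converging almost surely in $E$, where the $e_i$ span a dense subspace and the $\xi_i$ are independent real random variables with Lebesgue densities.*

Nondegenerate centered Gaussian measures on $E$ arise in this way. Taking the $\xi_i$ uniform on sufficiently short intervals gives admissible perturbations with compact support in any prescribed neighborhood of $0$. A Borel set is *shy* if all its translates are null for some compactly supported probability measure. A property holds for *almost every* element if it holds outside a shy set [14].

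## 3. Definability of the distance on smooth Riemannian manifolds

In this section, a *germ* is a finite tuple $F$ of smooth real function germs, each at the origin of some Euclidean space. Germs on $M$ are read in translated charts, and a metric germ is the tuple $(g_{ab})_{a\le b}$. We write $c(F)=(c_\alpha(F))$ for the family of all Taylor coefficients of all components, and $j^rF$ for those of order at most $r$.

An *approximation* of $F$ is a sequence $(F_i)$ whose components, for large $i$, are real analytic on fixed balls about the origin and converge there in $C^\infty$ to representatives of the components of $F$. It is an *$r$-approximation* if also $j^rF_i=j^rF$ for large $i$. Every germ has $r$-approximations: approximate by polynomials and correct their $r$-jets.

**Definition 3.1** (Derived germ). *We say that $G$ is derived from $F$, and write $G\prec F$, if there exist an integer $r$, a finitely generated field $K\subset\mathbb R$, and polynomials $P_\alpha$ over $K$ with the following property. For every $r$-approximation $(F_i)$ of $F$ there is an approximation $(G_i)$ of $G$ such that, for all large $i$,*

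$$c_\alpha(G_i)=P_\alpha(c(F_i))\quad\text{for every }\alpha .$$

Each $P_\alpha$ involves finitely many variables, so passing to the limit gives $c_\alpha(G)=P_\alpha(c(F))$.

**Lemma 3.2.** *The relation $\prec$ is transitive, and a tuple of germs derived from $F$ is derived from $F$. Moreover:*

*(a) Polynomials, and sums, products and partial derivatives of components of $F$, are derived from $F$.*

*(b) If $H(0)=0$, then $F\circ H\prec(F,H)$.*

*(c) If $F(0,0)=0$ and $\partial_yF(0,0)$ is invertible, the solution $y(z)$ of $F(z,y)=0$ with $y(0)=0$ is derived from $F$.*

*(d) The quotient $(F-F|_{z_i=0})/z_i$ is derived from $F$.*

*(e) The germ of $d^2$ at $(x,x)$ is derived from the germ of $g$ at $x$.*

*(f) If a scalar germ $w(t,z)$ satisfies $\partial_tw=H(t,z,\partial_zw-\partial_zw(0,0))$, then $w\prec(H,w(0,\cdot))$.*

*Proof.* Suppose that $G\prec F$ with data $(r,K,P)$ and $H\prec G$ with data $(r',K',P')$. Increase $r$ until the $P_\alpha$ of order at most $r'$ involve only variables of order at most $r$. Then an $r$-approximation of $F$ produces an $r'$-approximation of $G$. Composing the polynomials over $KK'$ proves transitivity. For tuples, take the largest $r$ and the compositum of the fields.

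In (a)–(f), take $r=1$. Let $K$ be generated by the $1$-jets of the data and the coefficients of any polynomial involved. Apply the operation in question to the approximating data, which still satisfy its hypotheses. The results are analytic on a fixed smaller ball and converge there in $C^\infty$. For (a) and (b) this is clear. For (c) it is the implicit function theorem, and for (d) it follows by writing the quotient as an integral of $\partial_iF$. For (f) it follows from the method of characteristics, which also gives local uniqueness of the solution. Repeated differentiation expresses the Taylor coefficients of the result as fixed polynomials over $K$ in those of the data. In (f) one uses induction on the number of $t$-derivatives.

For (e), first consider $(z,v)\mapsto\exp_zv$ at $(0,0)$. Analyticity and convergence follow from the geodesic equation. The term of degree $j$ in $v$ is a universal polynomial in $v$ and the derivatives of the Christoffel symbols at $z$. Hence this germ is derived from $g$. Finally, $d^2(z,z')=g_z(v,v)$, where $v$ solves $\exp_zv=z'$, so (a)–(c) apply. $\square$

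Constants are derived from any germ, so recentering does not affect these rules. By (c), the same holds for reciprocals of nonvanishing polynomials and for the transition maps of our atlas.

The next condition is modeled on the transcendence condition in [17].

**Definition 3.3** (Almost free germ). *Let $m_r$ be the number of entries of $j^ru$, and put*

$$\delta_r(u/K)=m_r-\operatorname{trdeg}_KK(j^ru).$$

*The germ $u$ is almost free if the sequence $\delta_r(u/\mathbb Q)$ is bounded.*

The sequence $\delta_r(u/K)$ is nondecreasing, and a subtuple of an almost free germ is almost free.

**Lemma 3.4.** *Let $u$ be almost free.*

*(a) For each finitely generated field $K\subset\mathbb R$ there is $r$ such that every polynomial over $K$ vanishing at $c(u)$ also vanishes at $c(\tilde u)$ whenever $j^r\tilde u=j^ru$.*

*(b) If $G\prec u$ has zero Taylor series, then $G=0$.*

*Proof.* We have $\delta_r(u/K)\le\delta_r(u/\mathbb Q)+\operatorname{trdeg}_{\mathbb Q}K$. Thus $\delta_r(u/K)$ is constant from some $r$ on, and the coefficients of $u$ of order greater than $r$ are algebraically independent over $K(j^ru)$. A polynomial over $K$ vanishing at $c(u)$ therefore becomes the zero polynomial when $j^ru$ is substituted. This proves (a).

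For (b), take $K$ and $P_\alpha$ from Definition 3.1, with $r$ large enough for (a) as well. Let $(u_i)$ be an $r$-approximation of $u$. Since $P_\alpha(c(u))=0$, the corresponding $G_i$ have zero Taylor series. They are analytic, so they vanish on a fixed ball. So does their limit $G$. $\square$

Now we turn to geometry. Along a unit speed geodesic $\gamma$, choose a parallel orthonormal normal frame and the associated Fermi coordinates $(t,v)\in\mathbb R\times\mathbb R^{n-1}$. Normal Jacobi fields solve $J''+A(t)J=0$, where $A(t)$ is the symmetric curvature matrix. We write them as

$$J(t)=C(t)J(0)+S(t)J'(0).$$

**Lemma 3.5.** *Assume that the germ of $g$ at $z=\gamma(0)$ is almost free, and let $\varepsilon>0$. If a polynomial $Q$ satisfies $Q(\eta C(t),\eta S(t))=0$ for all $|t|<\varepsilon$ and all row vectors $\eta\in\mathbb R^{n-1}$, then $Q=0$.*

*Proof.* For a metric germ $\tilde g$ with $\tilde g(z)=g(z)$, form the geodesic, the parallel frame and the matrices $\tilde C,\tilde S$ from the same initial vector and frame. By their differential equations, their Taylor coefficients at $t=0$ are fixed polynomials in $c(\tilde g)$. These polynomials are defined over the field generated by the entries of $g(z)$ and of the initial vector and frame. Adjoin the coefficients of $Q$ and apply Lemma 3.4(a). We obtain $r$ such that

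$$t\mapsto Q(\eta\tilde C(t),\eta\tilde S(t))\ \text{ has zero Taylor series whenever } j^r\tilde g=j^rg. \tag{3.1}$$

Let $\tilde A(t)$ be a symmetric matrix polynomial with the same $r$-jet at $0$ as $A(t)$. In Fermi coordinates near $z$, put

$$\tilde g=g-\langle(\tilde A(t)-A(t))v,v\rangle\,dt^2 .$$

This metric has the same $r$-jet at $z$ as $g$ and the same $1$-jet along $\gamma$. Hence the geodesic and the frame are unchanged, while the curvature matrix becomes $\tilde A$. The solutions of $J''+\tilde AJ=0$ extend to entire functions, so (3.1) gives

$$Q(\eta\tilde C(1),\eta\tilde S(1))=0. \tag{3.2}$$

Polynomials with a prescribed $r$-jet at $0$ are dense in $L^1[0,1]$, and the solutions depend continuously on $\tilde A\in L^1$. Thus (3.2) holds for every integrable symmetric $\tilde A$. Take $\tilde A=\sigma^{-1}B$ on $[0,\sigma]$ and zero elsewhere, with $B$ symmetric, and let $\sigma\downarrow0$. We get $Q(\eta(I-B),\eta)=0$. For $\eta\ne0$, the vector $\eta(I-B)$ is arbitrary. Therefore $Q=0$. $\square$

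Suppose that $0<d(x,y)<\operatorname{inj}(g)$. Let $\Sigma_x,\Sigma_y$ be hypersurfaces through $x,y$ transverse to $[x,y]$, and let $w\in\mathbb R^{2n-2}$ be coordinates on $\Sigma_x\times\Sigma_y$ centered at $(x,y)$. The *length germ* $\ell_g(w)$ is the germ of the restriction of $d$ to $\Sigma_x\times\Sigma_y$. The following lemma shows that its jets can be varied freely.

**Lemma 3.6.** *Assume that the germ of $g$ at an interior point $z$ of $[x,y]$ is almost free. For every neighborhood $V$ of $z$ and every $k$, the linear map*

$$C_c^\infty(V)\ni\varphi\longmapsto\frac{d}{d\lambda}\Big|_{\lambda=0}j^k\ell_{(1+2\lambda\varphi)g}$$

*is onto the space of $k$-jets.*

*Proof.* Take a small Fermi coordinate box in $V$ about $z$, which $[x,y]$ meets exactly in the axis $v=0$. For small $w$, the segment with endpoints $w$ crosses the box as a graph $v=Y(t,w)$, with arc length element $\sigma(t,w)\,dt$. Here $Y(t,0)=0$ and $\sigma(t,0)=1$.

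The field $\partial_wY(t,0)\omega$ is the normal part of the Jacobi field with boundary values $\omega$. By transversality it vanishes identically only if $\omega=0$. Hence

$$\partial_wY(t,0)=(C(t),S(t))L$$

for an invertible matrix $L$. By Lemma 3.5, no nonzero polynomial vanishes on all the linear forms $\zeta_{t,\eta}=\eta\,\partial_wY(t,0)$.

For $\varphi$ supported in the box, the first variation of the length germ is

$$\dot\ell(w)=\int\varphi(t,Y(t,w))\,\sigma(t,w)\,dt .$$

Choose $\varphi=\beta(t)(\eta v)^j$ near the axis, with $\beta$ compactly supported. Then

$$\dot\ell(w)=\int\beta(t)\,\zeta_{t,\eta}(w)^j\,dt+O(|w|^{j+1}).$$

Suppose that a linear functional $\mu$ on homogeneous polynomials of degree $j$ annihilates all these leading terms. Then the polynomial $\zeta\mapsto\mu(\zeta^j)$ vanishes at every $\zeta_{t,\eta}$, hence identically. Powers of linear forms span the homogeneous polynomials, so $\mu=0$. Thus every homogeneous polynomial of degree $j$ is the $j$-jet of some $\dot\ell$. Using $j=0,\dots,k$ in turn proves the lemma. $\square$

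We now collect these germs over finite graphs.

**Definition 3.7** (Configuration). *A type $\tau$ consists of a graph on $\{1,\dots,N\}$, a chart of the atlas for each vertex, and a coordinate hyperplane of $\mathbb R^n$ for each end of each edge. A pair $(p,\mathbf x)\in\mathcal P\times M^N$ is a configuration of type $\tau$ if:*

- *the points $x_i$ are distinct and lie in their assigned charts;*
- *for each edge $\{i,j\}$, we have $d(x_i,x_j)<\operatorname{inj}(g)$, and the assigned hyperplanes, translated to $x_i$ and $x_j$, are transverse to $[x_i,x_j]$.*

*Its germ $u_\tau(p,\mathbf x)$ consists of the germs of $g$ and $h$ at the points $x_i$ and the length germs of the edges. The configuration is $k$-regular if the derivative of $j^ku_\tau(p,\mathbf x)$ with respect to $p$ is surjective.*

There are countably many types, and the configurations of a given type form an open set. By smooth dependence of geodesics on the metric and by the implicit function theorem, $j^ku_\tau$ is smooth in $\mathbf x$ and the parameters of any finite-dimensional smooth family of pairs $p$. Its derivative in a direction $e\in E$ is linear in $e$ and continuous in $(p,\mathbf x,e)$. In particular, $k$-regularity is an open condition.

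For a fixed $p=(g,h)$, we call the following germs *basic*: those of the components of $h$ at points of $M$, and those of $d^2$ at pairs $(x,y)$ with $d(x,y)<\operatorname{inj}(g)$, in any charts of the atlas.

**Lemma 3.8.** *Assume that the germ of $g$ at every point is almost free. Then any finitely many basic germs are derived from the germ of one configuration $(p,\mathbf x)$ that is $k$-regular for all $k$.*

*Proof.* Let $X$ be the finite set of points involved. Join distinct $x,y\in X$ by an edge if $d(x,y)<\operatorname{inj}(g)$ and the interior of $[x,y]$ misses $X$. Choose charts and transverse coordinate hyperplanes, and let $u$ be the germ of the resulting configuration.

We first prove regularity. If the segments of two edges share two points, they share the segment between those points. Each is then obtained by prolonging this segment in both directions until it meets $X$, so the edges coincide. Consequently every edge has an interior point with a neighborhood $V$ disjoint from $X$ and from all other edges. By Lemma 3.6, variations supported in $V$ change the $k$-jet of its length germ arbitrarily, and they change no other component of $u$. The jets of $(g,h)$ at the distinct points of $X$ can also be varied arbitrarily. The effect of such a variation on the length germs can be cancelled by the preceding variations. Hence the configuration is $k$-regular.

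Next we show that all basic germs at points or pairs of points of $X$ are derived from $u$. The choice of charts is immaterial. The assertion is clear for $h$, and at pairs $(x,x)$ it is Lemma 3.2(e).

Let $\{x,y\}$ be an edge. Write the coordinates as $(t,a)$ near $x$ and $(t',b)$ near $y$, so that the chosen hyperplanes are $t=0$ and $t'=0$. The distance $D(t,a,t',b)$ satisfies

$$\|(\partial_tD,\partial_aD)\|_{g}^2=1.$$

At the origin, the derivative of the left side with respect to $\partial_tD$ is twice the $t$-component of a unit tangent to $[x,y]$, which is nonzero. By Lemma 3.2(c), the equation can be written as

$$\partial_tD=H(t,a,\partial_aD-\partial_aD(0))$$

with $H\prec u$. Since $D(0,a,0,b)$ is a component of $u$, Lemma 3.2(f) gives $D(t,a,0,b)\prec u$. The eikonal equation at $y$ then gives $D\prec u$ in the same way.

For the remaining pairs, use induction on the number of points of $X$ in the interior of $[x,y]$. Let $z$ be one of them, and let $\Sigma$ be a coordinate hyperplane through $z$ transverse to the segment. The function $d(x,\cdot)+d(\cdot,y)$ is minimal along the segment. Its Hessian at $z$ in a nonzero normal direction is the index form of the corresponding broken Jacobi field. This is positive because $d(x,y)<\operatorname{inj}(g)$. Thus $z$ is a nondegenerate critical point of the restriction to $\Sigma$.

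For $(x',y')$ near $(x,y)$, let $z'$ be the unique nearby critical point of $d(x',\cdot)+d(\cdot,y')$ on $\Sigma$. By the induction hypothesis and Lemma 3.2(c), the germ $(x',y')\mapsto z'$ is derived from $u$. The point where $[x',y']$ crosses $\Sigma$ is critical, so it equals $z'$. Therefore $d(x',y')=d(x',z')+d(z',y')$ is derived from $u$. $\square$

For an integer $\nu\ge0$, let $\mathcal B_\nu$ be the set of $p\in\mathcal P$ with the following property. For some type $\tau$ with $N$ vertices and some $k$, there is a $k$-regular configuration $(p,\mathbf x)$ such that $j^ku_\tau(p,\mathbf x)$ lies in a real algebraic set $W$, defined over $\mathbb Q$, of codimension greater than $nN+\nu$.

**Lemma 3.9.** *The set $\mathcal B_\nu$ is an $F_\sigma$ subset of $E$. If $(p_s)_{s\in\mathbb R^\nu}$ is a smooth family in $E$ and $\xi$ is admissible, then almost surely $p_s+\xi\notin\mathcal B_\nu$ for all $s$.*

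*Proof.* There are countably many triples $(\tau,k,W)$. For each of them, the pairs $(p,\mathbf x)$ in question form a locally closed, hence $F_\sigma$, subset of $E\times M^N$. Projection along a $\sigma$-compact factor preserves $F_\sigma$ sets. This proves the first assertion, and it also shows that the events below are measurable.

The $e_i$ span a dense subspace. Hence, at a $k$-regular configuration, the derivative is already surjective on the span of $e_1,\dots,e_I$ for some $I$. Fix $\tau,k,W,I$, and condition on $\xi'=\sum_{i>I}\xi_ie_i$. Consider the smooth map

$$(t,s,\mathbf x)\longmapsto j^ku_\tau\Big(p_s+\xi'+\sum_{i\le I}t_ie_i,\ \mathbf x\Big)$$

on the open subset of $\mathbb R^I\times\mathbb R^\nu\times M^N$ where it is defined and its $t$-derivative is surjective. The set $W$ is a finite union of submanifolds of codimension greater than $nN+\nu$. Its preimage is therefore a finite union of submanifolds of dimension less than $I$, whose projection to $\mathbb R^I$ is Lebesgue null. The vector $(\xi_1,\dots,\xi_I)$ has a density and is independent of $\xi'$, so it almost surely avoids this projection. A countable union over $\tau,k,W,I$ completes the proof. $\square$

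We can now prove the main result.

**Theorem 3.10.** *Let $M$ be a closed connected manifold of dimension $n\geq2$.*

*(a) Let $(p_s)_{s\in\mathbb R^\nu}$, $\nu\ge0$, be a smooth family in $E$, and let $\xi$ be an admissible perturbation. Almost surely, $p_s+\xi$ is tame for every $s$ for which it belongs to $\mathcal P$.*

*(b) The pairs in $\mathcal P$ that are not tame lie in a set that is both shy and meager. In particular, almost every smooth Riemannian metric on $M$ is tame.*

*Proof.* We show that every $p=(g,h)\in\mathcal P\setminus\mathcal B_\nu$ is tame.

A point whose coordinates have transcendence degree $e$ over $\mathbb Q$ lies in a real algebraic set over $\mathbb Q$ of dimension at most $e$. Hence, if a configuration $(p,\mathbf x)$ with $N$ vertices is $k$-regular for all $k$, its germ $u$ satisfies $\delta_k(u/\mathbb Q)\le nN+\nu$ for all $k$, and so is almost free. Configurations with one vertex are always $k$-regular. Thus the germ of $g$ at every point is almost free. Lemma 3.8 now shows that any finitely many basic germs are derived from one almost free germ.

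Let $\mathcal G$ be the smallest family that contains the polynomials and the basic germs and is closed under the operations in Theorem 2.3. Each member of $\mathcal G$ is built from finitely many basic germs. By Lemma 3.2 it is derived from an almost free germ. By Lemma 3.4(b), it vanishes if its Taylor series does.

Each member of $\mathcal G$ is also the germ of a $\mathcal G$-function. This is true for polynomials and basic germs, and it is preserved by the operations. Indeed, the germ of the result at a nearby point comes from the same operation applied to recentered germs. The only exception is the quotient by $z_i$ at a point where $z_i\ne0$. There it is a product with $1/z_i$, which is a $\mathcal G$-function by closure under implicit functions.

Theorem 2.3 therefore applies. Covering $M$ and the diagonal of $M\times M$ by finitely many boxes in charts, we find that $h$ is definable. We also find $\delta>0$ such that the set $\{d\le\delta\}$ and the restriction of $d$ to it are definable. Choose an integer $I\ge\operatorname{diam}(M)/\delta$. Then

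$$d(x,y)=\min\Big\{\sum_{i=1}^Id(x_{i-1},x_i):\ x_0=x,\ x_I=y,\ d(x_{i-1},x_i)\le\delta\Big\},$$

so $d$ is definable on $M\times M$. Hence $p$ is tame, and (a) follows from Lemma 3.9.

By the same lemma with $\nu=0$, every translate of $\mathcal B_0$ is null for every admissible perturbation. Using perturbations with small compact support, we see that $\mathcal B_0$ is shy and has empty interior. Since it is an $F_\sigma$ set, it is meager. $\square$

**Remark 3.11.** Take the $e_i$ to be restrictions of polynomial tensors, and the $\xi_i$ so small that $\xi$ is always analytic. It follows that *every smooth metric becomes tame after the addition of an arbitrarily small analytic tensor.*

Apply this to $(1+\varphi)g_{\rm euc}$, where $g_{\rm euc}$ is the induced metric and $\varphi\ge0$ is a smooth function whose zero set has infinitely many components. The resulting distance is not a $\mathcal C$-function on the analytic manifold $M\times M$ for any analytic-geometric category $\mathcal C$, since $\varphi$ would then be one too. Thus Theorem 3.10 reaches metrics whose distance lies outside the setting of [13, Theorem 3.5].

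**Corollary 3.12.** *For a tame metric, the cut locus of every point is homeomorphic to a finite simplicial complex, and only finitely many homeomorphism types occur. For each $N$, the same holds for the closed Voronoi cells of all $N$-point subsets of $M$.*

*Proof.* A point $y$ lies in the cut locus of $x$ if and only if no $y'\ne y$ satisfies $d(x,y')=d(x,y)+d(y,y')$. Hence the cut loci form a definable family of compact sets, and so do the Voronoi cells. The o-minimal triangulation and triviality theorems apply; see [9, Section 4]. $\square$

## 4. Nonsmooth Kurdyka–Łojasiewicz inequality on smooth Riemannian manifolds

In this section, *definable* refers to the structure associated with a tame pair $(g,h)$, and $M^q$ carries the product metric. Every function

$$f(x_1,\dots,x_q)=\Phi\big((d(x_i,y_j))_{i,j},\,(d(x_i,x_k))_{i,k}\big), \tag{4.1}$$

with $\Phi$ locally Lipschitz and semialgebraic, is locally Lipschitz and is definable jointly with the data $y_1,\dots,y_N$. One may also use the values $h(x_i)$ as arguments, include weights as parameters, and take minima or maxima over auxiliary points of $M$.

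**Theorem 4.1.** *Let $(g,h)$ be tame, and let $(f_a)_{a\in Z}$ be a definable family of locally Lipschitz functions on $M^q$. There is $\theta\in[\frac12,1)$ such that, for every $a\in Z$ and $c\in\mathbb R$, there exist $C,\eta>0$ with*

$$\operatorname{dist}(0,\partial f_a(x))\ge C\,(f_a(x)-c)^\theta\quad\text{whenever }c<f_a(x)<c+\eta. \tag{4.2}$$

*In particular, for almost every smooth metric on $M$, all functions (4.1) satisfy the Kurdyka–Łojasiewicz inequality at every point, with an exponent independent of the positions of the data.*

*Proof.* The Clarke subdifferential is the convex hull of the limits of gradients. By Carathéodory's theorem, its graph is definable jointly with $a$. Therefore

$$\mu(a,c,t)=\min\big\{1,\ \inf\{\|v\|:\ v\in\partial f_a(x),\ f_a(x)=c+t\}\big\}$$

is definable.

Fix $(a,c)$, and apply Theorem 2.2(a) in charts at the points of the compact set $f_a^{-1}(c)$. Finitely many of the resulting neighborhoods cover $f_a^{-1}(c+t)$ for all small $t$. Each corresponding $\kappa'$ is positive and integrable at $0$. By Theorem 2.2(b), it is asymptotic to a multiple of $t^{-\alpha}$ with $\alpha<1$. Hence $\mu(a,c,t)$ is positive for small $t$ and is asymptotic to a multiple of a power of $t$ with exponent less than $1$.

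By Theorem 2.2(b) again, only finitely many exponents occur as $(a,c)$ varies. Let $\theta$ be the maximum of these exponents and $\frac12$. $\square$

The following corollary removes compactness.

**Corollary 4.2.** *Let $M$ be a connected noncompact manifold of dimension at least two. Give its smooth symmetric $2$-tensors the topology of $C^\infty$ convergence on compact sets. Let $g_0$ be such a tensor and $\xi$ an admissible perturbation in this space.*

*Almost surely, if $g=g_0+\xi$ is a complete metric, then every bounded open subset of $M$ is isometric, as a metric space, to an open subset of a closed manifold with a tame metric. In that case, all functions (4.1) satisfy the Kurdyka–Łojasiewicz inequality at every point.*

*Proof.* Exhaust $M$ by countably many compact connected domains $D$ with smooth boundary. Fix one, and let $\tilde D$ be its double. By [23], there is a continuous linear extension operator $T$ from tensors on $D$ to tensors on $\tilde D$. Let $\xi'$ be an independent admissible perturbation in the closed subspace of tensors vanishing on $D$. Then $T(\xi|_D)+\xi'$ is admissible on $\tilde D$.

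Choose a smooth tensor $b$ that vanishes on $D$ and is positive definite elsewhere. By Theorem 3.10(a), almost surely every positive definite tensor

$$T(g|_D)+\xi'+sb,\qquad s\in\mathbb R,$$

is a tame metric. If $g$ is a metric, this tensor is positive definite for large $s$, and it agrees with $g$ on $D$.

Now suppose that $g$ is complete and $U$ is bounded and open. Some $D$ contains the $(\operatorname{diam}U+1)$-neighborhood of $U$. Distances between points of $U$ are then the same in $M$ and in $\tilde D$. The last assertion follows from Theorem 4.1, with $U$ containing the data and the points under consideration. $\square$

For every complete $g_0$, there are admissible perturbations for which $g$ is always complete. It suffices to take compactly supported $e_i$ and small $\xi_i$, so that $g\ge\frac12g_0$.

## 5. Nonsmooth descent methods on smooth Riemannian manifolds

The passage from (4.2) to convergence follows the standard argument of [1, 3]. We give it in a form that covers both explicit and proximal steps. The distance on $M^q$ is also denoted by $d$.

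**Theorem 5.1.** *Let $(g,h)$ be tame, and let $f:M^q\to\mathbb R$ be locally Lipschitz and definable, with exponent $\theta$ as in Theorem 4.1. Let $(x_j)$ be a sequence and put $\Delta_j=d(x_j,x_{j+1})$. Assume that, for some $a,b>0$ and all large $j$,*

$$f(x_{j+1})+a\Delta_j^2\le f(x_j),\qquad \min_{i\in\{j,j+1\}}\operatorname{dist}(0,\partial f(x_i))\le b\Delta_j. \tag{5.1}$$

*Then $\sum_j\Delta_j<\infty$, and $x_j$ converges to a critical point $x^*$. The convergence is geometric if $\theta=\frac12$. Otherwise $d(x_j,x^*)=O(j^{-(1-\theta)/(2\theta-1)})$.*

*Proof.* Put $r_j=f(x_j)-\lim_if(x_i)$. If $r_j=0$ for some large $j$, the sequence is eventually constant at a critical point. Otherwise (4.2) and (5.1) give $Cr_{j+1}^\theta\le b\Delta_j$ for large $j$. By concavity, for some $c>0$,

$$r_{j+1}^{1-\theta}-r_{j+2}^{1-\theta}\ge(1-\theta)r_{j+1}^{-\theta}a\Delta_{j+1}^2\ge c\,\frac{\Delta_{j+1}^2}{\Delta_j}\ge c\,(2\Delta_{j+1}-\Delta_j).$$

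Summing, and using $\Delta_j\le\sqrt{r_j/a}$, we obtain $\sum_{i\ge j}\Delta_i=O(r_j^{1-\theta})$. Thus the sequence converges. Its limit is critical because $\partial f$ has a closed graph.

Finally, $r_j-r_{j+1}\ge c'r_{j+1}^{2\theta}$ for some $c'>0$. For $\theta=\frac12$ this gives geometric decay. For $\theta>\frac12$, treating $r_j\le2r_{j+1}$ and $r_j>2r_{j+1}$ separately shows that $r_{j+1}^{1-2\theta}-r_j^{1-2\theta}$ is bounded below by a positive constant. Hence $r_j=O(j^{-1/(2\theta-1)})$. $\square$

A function is *semiconcave* if, locally in charts, it is the sum of a concave function and a smooth function. The function $d^2$ is semiconcave on $M\times M$, and the class is closed under positive combinations and finite minima. It therefore contains the first two objectives in (1.1). For a semiconcave $f$ and a retraction $R$ on $M^q$, compactness gives $L>0$ such that

$$f(R_x(w))\le f(x)+\langle v,w\rangle+L\|w\|^2\quad\text{for all }x,\ w\text{ and }v\in\partial f(x). \tag{5.2}$$

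In particular, the standard model of $f$ is strong in the sense of [13]. We consider the following backtracking method with the subgradient-oriented directions of [13, 21].

---

**Algorithm 1** Subgradient-oriented descent

1. **Require:** a semiconcave function $f$, a retraction $R$ and a point $x_1$.
2. **Parameters:** $c_1,\beta\in(0,1)$, $\bar t>0$ and $0<\lambda\le\Lambda$.
3. At iteration $j$, stop if $0\in\partial f(x_j)$. Otherwise choose $v_j\in\partial f(x_j)$ and a symmetric operator $P_j$ with spectrum in $[\lambda,\Lambda]$.
4. Let $t_j$ be the largest $t\in\{\bar t,\beta\bar t,\beta^2\bar t,\dots\}$ such that $f(R_{x_j}(-tP_jv_j))\le f(x_j)-c_1t\langle P_jv_j,v_j\rangle$.
5. Set $x_{j+1}=R_{x_j}(-t_jP_jv_j)$, increase $j$, and return to Step 3.

---

**Corollary 5.2.** *Let $(g,h)$ and $f$ be as in Theorem 5.1. Its conclusions hold, from every starting point, for:*

- *the proximal point method $x_{j+1}\in\operatorname{argmin}\{f+d(\cdot,x_j)^2/(2t_j)\}$, with the $t_j$ in a compact subset of $(0,\infty)$;*
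- *Algorithm 1, if $f$ is semiconcave and the algorithm does not stop at a critical point.*

*Proof.* For the proximal method, comparison with $x_j$ gives the first condition in (5.1), so $\Delta_j\to0$. For large $j$, the squared distance is smooth near $x_{j+1}$, and optimality gives $\operatorname{dist}(0,\partial f(x_{j+1}))\le\Delta_j/t_j$.

For Algorithm 1, (5.2) shows that every $t\le(1-c_1)/(L\Lambda)$ passes the test in Step 4. Thus $t_j\ge t_->0$. With $w_j=-t_jP_jv_j$, we get

$$f(x_j)-f(x_{j+1})\ge\frac{c_1}{\Lambda\bar t}\|w_j\|^2,\qquad\|v_j\|\le\frac{\|w_j\|}{\lambda t_-}.$$

Hence $w_j\to0$, so $\Delta_j/\|w_j\|\to1$, and (5.1) follows. $\square$

Our last theorem shows that the exceptional set cannot be omitted, even for two data points on a positively curved sphere.

**Theorem 5.3.** *Let $n\ge3$, and let $y_\pm$ be the poles of $S^n$. Every $C^\infty$ neighborhood of the round metric contains a metric with the following property. For*

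$$F=\tfrac14\big(d(\cdot,y_+)^2+d(\cdot,y_-)^2\big)$$

*there is a sequence, lying in an open set where $F$ is smooth, such that*

$$x_{j+1}=\exp_{x_j}(-\operatorname{grad}F(x_j)),\qquad F(x_{j+1})\le F(x_j)-\tfrac12\|\operatorname{grad}F(x_j)\|^2,$$

*and whose accumulation set is a circle. In particular, $F$ fails the Kurdyka–Łojasiewicz inequality at some point.*

*Proof.* We first construct a small function on the round $S^2$ with a spiraling gradient sequence, in the spirit of the "Mexican hat" in [1]. Assign to $(s,y)$, with $s>2$ and $|y|<s^{-3}$, the point of longitude $s$ and height $1/s+y$. This parametrizes an embedded strip, since

$$\frac1s-\frac1{s+2\pi}>2s^{-3}.$$

Let $c(s)$ be its central curve $y=0$. For small $\varepsilon>0$, put

$$V(s)=-\exp_{c(s)}^{-1}c(s+\varepsilon e^{-s}),\qquad a(s)=\langle V,\partial_s\rangle,\qquad b(s)=\langle V,\partial_y\rangle .$$

The functions $a,b$ and each of their derivatives are $O(\varepsilon e^{-s})$. Choose a smooth $\beta_1$ equal to $0$ for $s\le\frac52$ and to $1$ for $s\ge3$. Choose a smooth $\beta_2$ supported in $(-\frac12,\frac12)$ and equal to $1$ near $0$. Define

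$$\chi(s,y)=\beta_1(s)\beta_2(s^3y)\Big(b(s)y-\int_s^\infty a(\sigma)\,d\sigma\Big).$$

Its derivatives of order $k$ are $O(\varepsilon s^{3k}e^{-s})$. Thus $\chi$ extends by zero to a smooth function on $S^2$, and $\chi\to0$ in $C^\infty$ as $\varepsilon\to0$. For $s\ge3$ we have $\operatorname{grad}\chi(c(s))=V(s)$.

Set $s_1=4$, $s_{j+1}=s_j+\varepsilon e^{-s_j}$ and $x_j=c(s_j)$. Then $x_{j+1}=\exp_{x_j}(-\operatorname{grad}\chi(x_j))$. Since $s_j\to\infty$ and $s_{j+1}-s_j\to0$, the accumulation set is the circle of height zero. For small $\varepsilon$, the Hessian of $\chi$ has norm at most $1$, which gives the stated decrease for $\chi$.

Regard $S^2$ as a great sphere in the equator $\Sigma=S^{n-1}$. Extend $\chi$ to $\Sigma$ by the nearest point projection and a fixed cutoff equal to $1$ near $S^2$. Its gradient along $S^2$ is unchanged.

We now realize $\chi$ by a metric. Let $g_0$ be the round metric and $\rho_0$ its distance from $y_+$. For small $\varepsilon$, the method of characteristics gives a solution of

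$$\|d\rho_1\|_{g_0}=1,\qquad \rho_1|_\Sigma=\sqrt{\pi^2/4+2\chi},$$

on a fixed band about $\Sigma$, with $\rho_1\to\rho_0$ in $C^\infty$ as $\varepsilon\to0$. On the closed northern hemisphere $H$, use a fixed cutoff to obtain a function $\rho$ equal to $\rho_1$ near $\Sigma$ and to $\rho_0$ outside the band. Put $g=\|d\rho\|_{g_0}^2\,g_0$. This metric is round near $y_+$ and near $\Sigma$, so it extends smoothly to $S^n$ by reflection. Moreover, $g\to g_0$ in $C^\infty$.

We claim that $d(\cdot,y_+)=\rho$ on $H$. We have $\|d\rho\|_g=1$ on $H\setminus\{y_+\}$, and every path can be folded into $H$ without changing its length. Hence $d(\cdot,y_+)\ge\rho$. Conversely, for small $\varepsilon$, the flow of $-\operatorname{grad}\rho$ decreases $\rho_0$ at a rate bounded away from zero. Starting at $x$, it stays in $H$ and reaches $y_+$ along a path of length $\rho(x)$. This proves the claim.

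It follows that $F|_\Sigma=\pi^2/8+\chi$. Since $\operatorname{inj}(g)\to\pi$, the function $F$ is smooth near $\Sigma$. By symmetry, its gradient along $\Sigma$ is tangent to $\Sigma$, and so equals $\operatorname{grad}\chi$. The equator is round and totally geodesic, so $(x_j)$ is the required sequence. If $F$ satisfied the Kurdyka–Łojasiewicz inequality everywhere, this sequence would converge by the argument of [1]. $\square$
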